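# Exact recovery of spikes from empirical moment tensors: a sharp threshold for gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flow on the Stiefel manifold for multi-spiked tensor estimation when the observed tensor is the empirical Hermite moment tensor of an orthogonal multi-index model. The order $p\ge4$ is even, the rank is fixed, and the signal-to-noise ratios (SNRs) $\lambda_i$ are distinct and normalized so that the labels have unit variance. There are $M=N^\alpha$ samples in dimension $N$, with $1<\alpha<p-1$. The population risk is that of Gaussian multi-spiked tensor PCA, where gradient flow is known to recover the spikes, from many more samples, in a random permutation. We prove that, on logarithmic time scales and from a uniform initialization, the flow recovers the $i$th spike if and only if $2p\lambda_i^2>1$. Each recovered spike appears in the column with the matching index, at an explicit deterministic time, with error $O(\sqrt{N/M})$. If every spike satisfies the condition, then $N^{1+\varepsilon}$ samples suffice for exact recovery, however small the fixed gaps between the SNRs.

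## 1. Introduction

Spiked tensor models are a standard proxy for the training of shallow neural networks. An orthogonal multi-index model with a Hermite link has the same population risk as multi-spiked tensor PCA, so the proxy only replaces the sampling noise by a Gaussian tensor. Ben Arous, Gerbelot and Piccolo [5] analyzed gradient flow in the Gaussian model. The spikes are found one at a time, under a permutation determined by the random initialization. Their sample size conditions are at least as demanding as those for online stochastic gradient descent (SGD), which uses each sample once.

We run the same flow on the tensor that the proxy stands for, with even order and distinct SNRs, and find different answers to both questions. Nearly linear sample size suffices for every spike above an explicit SNR threshold, and the permutation is the identity. Below the threshold, a spike is not found in logarithmic time with any sample size in our range. The cause is that the sampling noise is stronger in the directions of the spikes. The flow first relaxes to marginally stable states of the noise, and this anisotropy then destabilizes them.

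### 1.1. Model

Fix an even integer $p\ge4$, an integer $r\ge1$, SNRs $\lambda_1>\dots>\lambda_r>0$ and a noise level $\lambda_0\ge0$, with $\sum_{i=0}^r\lambda_i^2=1$. Let $V=[v_1,\dots,v_r]\in\mathbb R^{N\times r}$ have orthonormal columns. Let $h$ be the degree-$p$ Hermite polynomial with unit Gaussian norm. We observe $M=\lfloor N^\alpha\rfloor$ pairs $(a_\nu,y_\nu)$, where
$$y_\nu=\sum_{i=1}^r\lambda_i h(\langle v_i,a_\nu\rangle)+\lambda_0\zeta_\nu ,$$
and the $a_\nu\sim\mathcal N(0,I_N)$ and $\zeta_\nu\sim\mathcal N(0,1)$ are independent.

For unit $x$ we have $h(\langle a,x\rangle)=\langle\mathbf h(a),x^{\otimes p}\rangle$, where $\mathbf h$ is the Hermite tensor. The tensors $Y^\nu=y_\nu\mathbf h(a_\nu)$ have mean $\sum_i\lambda_iv_i^{\otimes p}$. On the Stiefel manifold $\{X=[x_1,\dots,x_r]:X^\top X=I_r\}$ we take the risk of [5],
$$\widehat{\mathcal R}(X)=-\frac1M\sum_{\nu=1}^M\sum_{j=1}^r\lambda_j\langle Y^\nu,x_j^{\otimes p}\rangle .$$
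Its mean is $-\sum_{i,j}\lambda_i\lambda_jm_{ij}^p$, where $m_{ij}=\langle v_i,x_j\rangle$ are the correlations.

One observation in [5] has signal strength $\sqrt N$ and is therefore worth $N$ of ours. In our units, [5] requires $\alpha>p-1$ for the first spike and $M\gg N^p$ for all of them.

### 1.2. Gradient flow dynamics

Put $\beta=\sqrt{M/N}$. We study
$$\dot X=-\beta\,\operatorname{grad}\widehat{\mathcal R}(X),\tag{1.1}$$
where the gradient is taken for the metric induced by $\mathbb R^{N\times r}$. The initial point is uniform and independent of the data. The factor $\beta$ only fixes the unit of time, so that the noise moves each column at a speed of order one.

### 1.3. Main results

Let $s=\sqrt{p(p-1)}$ and $r_{\rm c}=\#\{i\ge1:2p\lambda_i^2>1\}$. For $i\le r_{\rm c}$ define
$$\gamma_i=s\Big(\sqrt{2p}\,\lambda_i+\frac1{\sqrt{2p}\,\lambda_i}-2\Big),\qquad T_i=\frac{t_*}{\lambda_i\gamma_i},\qquad t_*=\frac{p-1-\alpha}{2(p-2)}\log N .$$
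For $i>r_{\rm c}$ put $\gamma_i=0$ and $T_i=\infty$. Then $\gamma_1>\dots>\gamma_{r_{\rm c}}>0$ and $T_1<\dots<T_{r_{\rm c}}$. We write w.h.p. for "with probability tending to one as $N\to\infty$".

**Theorem 1.1 (Exact recovery).** *Let $1<\alpha<p-1$ and suppose that $2p\lambda_r^2>1$. There is $C$ such that, for every $\varepsilon>0$, w.h.p.*
$$\sup_{t\ge(1+\varepsilon)T_r}\ \max_{i}\ \min_\pm|x_i(t)\mp v_i|\le C\sqrt{N/M}.$$

The next result covers all distinct SNRs and shows that the condition and the times are sharp.

**Theorem 1.2 (Threshold and recovery times).** *Let $1<\alpha<p-1$ and $\varepsilon,K>0$. There are $c,C>0$ such that w.h.p. the following holds for all $t\le K\log N$.*

*(a) If $i\ne j$, then $|m_{ij}(t)|\le N^{-c}$.*

*(b) If $i\le r_{\rm c}$, then $|m_{ii}(t)|\le N^{-c}$ for $t\le(1-\varepsilon)T_i$, and $\min_\pm|x_i(t)\mp v_i|\le C\sqrt{N/M}$ for $t\ge(1+\varepsilon)T_i$.*

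*(c) If $i>r_{\rm c}$, then $\max_j|m_{ij}(t)|\le N^{-1/2+\varepsilon}$.*

**Remark 1.3.** In the Gaussian model, the first pair to be matched maximizes $\lambda_i\lambda_jm_{ij}(0)^{p-2}$ [5]. It is nearly uniform when the SNRs are close, and the exact recovery result of [4] assumes well-separated SNRs. Here any fixed strict ordering is enough.

**Remark 1.4.** The threshold does not depend on $\alpha$. Since $\sum_i\lambda_i^2\le1$, it implies $r_{\rm c}<2p$. Thus, throughout our range of sample sizes, the flow finds at most $2p-1$ spikes in logarithmic time. Part (c) says nothing about longer times. We do not treat odd $p$, equal SNRs, growing rank, or $M$ proportional to $N$.

### 1.4. Related works

The closest works are [4, 5, 6], which introduced the sequential elimination of correlations in the Gaussian model, building on the single-spike analysis of [7]. For online SGD in single-index models with information exponent $p$, the sample complexity is $N^{p-1}$ up to logarithms [8]. Orthogonal multi-index models are studied under online SGD in [19], and under gradient flow on the empirical square loss in [24]. Algorithms that preprocess the labels can succeed with nearly linear sample size [12, 17]. Our subject is the unmodified flow.

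Reusing a batch can act as a transformation of the labels [1, 14, 16]. For even links, however, boundedly many gradient steps do not find the signal [14, 18]. Kovačević et al. [25] prove that full-batch gradient methods succeed with linear sample size for a single truncated quadratic link. Montanari and Wang [18] locate a spectral transition of the Hessian after boundedly many steps, for proportional $M$ and $N$. They leave open its relation to the dynamics at logarithmic times. We establish such a relation for several competing spikes, but with $M/N$ polynomially large, so we do not settle their question.

The idea that gradient flow reaches marginal threshold states and leaves them through a BBP transition [2] comes from physics [10, 20]. Relaxation to the threshold was predicted in [13] and proved by Sellke [21] for low-temperature Langevin dynamics of the pure $p$-spin model. The threshold energy is the algorithmic threshold of [15, 22], and Lemma 3.2 is an analogue of the upper bound in [15]. Equation (3.3) is the response equation of [3, 13]. We also use Gaussian conditioning [9], and the leave-one-out and random-sign sequences of Chen, Chi, Fan and Ma [11].

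### 1.5. Outline of proofs

While its correlations are small, column $j$ follows a *null flow* $z_j$ on the equator $V^\perp$. The null flow reaches the largest energy available to an algorithm making few queries to the data. This forces its Hessian to be almost nonpositive, so that perturbations grow by a factor of only $N^{o(1)}$ up to time $K\log N$.

The row of the Hessian in direction $v_i$ has its variance multiplied by
$$\kappa_i=\mathbb E[y^2\langle v_i,a\rangle^2]=1+2p\lambda_i^2 .$$
An unstable direction appears exactly when $\kappa_i>2$. We therefore expect $m_{ij}(t)$ to have size
$$E_{ij}(t)=N^{-1/2}e^{\lambda_j\gamma_it}$$
until some correlation reaches $m_*=N^{-1/2}e^{t_*}$. At that level $\beta m_*^{p-2}\asymp1$, and the population drift takes over.

The main difficulty is that the $E_{ij}$ differ by powers of $N$. A norm estimate for the linearized flow would let the fast correlations swamp the slow ones, which are needed later. We treat the correlations and the Lagrange multipliers as external inputs, and remove from the remaining system one sample, one spike, or a group of columns. Chaining over the inputs restores independence. We find that the other correlations perturb $m_{ij}$ by at most the size of row $i$ times the size of column $j$. This product is at most $m_*E_{ij}$, up to a small power of $N$, and each $m_{ij}$ obeys its own scalar equation.

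### 1.6. Overview

Section 2 states a quantitative result and deduces the theorems. Section 3 studies the null flow, and Section 4 proves the quantitative result. Appendix A contains two concentration arguments. The inequalities of Hoeffding, Bernstein and Hanson–Wright, and concentration on the sphere, are used in their standard forms [23].

## 2. Main results in quantitative form

### 2.1. Truncation and initial conditions

Fix $K$ and put $T=K\log N$. For a small $\eta>0$ let
$$L=N^{\eta^2},\qquad\delta=N^{-\eta}.$$
The constants $c,C$ may depend on $p,r,\alpha,K$ and the SNRs, but not on $\eta$. We take $\eta$ small and then $N$ large, so that $L^C\ll\delta^{-c}$, $\delta^{-C}\ll N^{c\sqrt\eta}$ and $N^{C\sqrt\eta}\ll N^c$. We write $X\prec Y$ for $|X|\le L^CY$. All time-dependent quantities below are polynomially Lipschitz in time. Estimates that fail with superpolynomially small probability at fixed times therefore extend to all times by a grid.

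Let $\sigma(u)=h(u)\chi(u/L)$, where $\chi$ is smooth and even, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Let $\bar y_\nu=y_\nu\mathbf 1\{|V^\top a_\nu|\le L,\ |\zeta_\nu|\le L\}$. Define on $\mathbb R^N\setminus\{0\}$ the $0$-homogeneous functions
$$F(x)=\frac1{\sqrt{MN}}\sum_\nu\bar y_\nu\,\sigma\Big(\frac{\langle a_\nu,x\rangle}{|x|}\Big),\qquad S(x)=\sum_{i}\lambda_i\frac{\langle v_i,x\rangle^p}{|x|^p},\qquad H=F-\beta S .$$
The symbol $\nabla$ denotes Euclidean derivatives. The *truncated flow* is the gradient ascent of $\sum_j\lambda_jF(x_j)$ on the Stiefel manifold:
$$\dot x_j=\lambda_j\nabla F(x_j)-\sum_{k\ne j}\Lambda_{jk}x_k,\qquad \Lambda_{jk}=\tfrac12\big(\lambda_j\langle x_k,\nabla F(x_j)\rangle+\lambda_k\langle x_j,\nabla F(x_k)\rangle\big).\tag{2.1}$$

Let $Q$ be the projection onto $V^\perp$ and let $\mathcal S_0$ be the unit sphere of $V^\perp$. Write $X(0)=\mathsf Z(\mathsf Z^\top\mathsf Z)^{-1/2}$, where $\mathsf Z$ has independent $\mathcal N(0,1/N)$ entries, and set $z_j(0)=Q\mathsf Z_j/|Q\mathsf Z_j|$. These points are independent, uniform on $\mathcal S_0$, and independent of $V^\top\mathsf Z$. W.h.p.
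$$|x_j(0)-z_j(0)|\prec N^{-1/2},\qquad m_{ij}(0)-(V^\top\mathsf Z)_{ij}\prec N^{-1}.\tag{2.2}$$

### 2.2. The quantitative statement

For the truncated flow, let $\tau_j=\inf\{t:|m_{jj}(t)|\ge m_*/\delta\}$.

**Proposition 2.1.** *For small enough $\eta$, w.h.p. the truncated flow satisfies the following on $[0,T]$.*

*(i) We have $|m_{ij}|\le m_*$ for $i\ne j$, and $|m_{ij}|\le N^{-1/2+C\sqrt\eta}$ for $i>r_{\rm c}$ and all $j$.*

*(ii) We have $|\tau_j\wedge T-T_j\wedge T|\le C\sqrt\eta\log N$, and $\min_\pm|x_j(t)\mp v_j|\le C/\beta$ for $t\ge\tau_j+3\delta$.*

*(iii) We have $|\langle a_\nu,x_j\rangle|\le L/2$ for all $\nu$ and $j$.*

*Proof of Theorems 1.1 and 1.2.* W.h.p. $\bar y_\nu=y_\nu$ for all $\nu$. By (iii), the truncated flow then solves (1.1) on $[0,T]$. Theorem 1.2 follows from (i) and (ii), applied with a larger $K$ and a small $\eta$.

For Theorem 1.1, take $T\ge3T_r$. The function $\sum_j\lambda_jS(x_j)$ has a nondegenerate maximum at each frame $[\pm v_1,\dots,\pm v_r]$. By Lemma 3.1(a), the Riemannian Hessian of $\sum_j\lambda_jF(x_j)$ is at most $-c\beta$ in a fixed neighborhood of these frames. Hence, from time $T-1$ onward, $|\dot X|\le Ce^{-c\beta(t-T+1)}$. The flow moves by at most $C/\beta$ after $T-1$, and by at most $e^{-c\beta}$ after $T$. So the truncation is never active and the error bound persists. ∎

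## 3. Preliminary results

### 3.1. Regularity of the noise and an energy barrier

Let $A$ be the matrix with rows $a_\nu$, and let $\mathcal U=\{1/2\le|x|\le2\}$. Complete $v_1,\dots,v_r$ to an orthonormal basis $\mathcal B$ of $\mathbb R^N$. Put $\kappa_e=\kappa_i$ for $e=v_i$, and $\kappa_e=1$ for the other $e\in\mathcal B$. For a unit vector $e\perp x$ and $\xi_\nu=\langle a_\nu,x\rangle/|x|$,
$$\langle e,\nabla F(x)\rangle=\frac1{|x|\sqrt{MN}}\sum_\nu\bar y_\nu\langle a_\nu,e\rangle\sigma'(\xi_\nu).\tag{3.1}$$
If moreover $|x|=1$, then
$$\nabla^2F(x)e=\frac1{\sqrt{MN}}\sum_\nu\bar y_\nu\Big[\langle a_\nu,e\rangle\big\{\sigma''(\xi_\nu)(a_\nu-\xi_\nu x)-\sigma'(\xi_\nu)x\big\}-\xi_\nu\sigma'(\xi_\nu)e\Big].\tag{3.2}$$
On $V^\perp$, the functions $F$ and $H$ agree together with their first two derivatives. Also $\langle v_i,\nabla S(x)\rangle=0$ for $x\perp v_i$.

Since $p$ is even, for each $e\in\mathcal B$ the signs of the $\langle a_\nu,e\rangle$ are independent and uniform, given the labels, the absolute values $|\langle a_\nu,e\rangle|$ and the other coordinates. The restriction of $F$ to $e^\perp$ does not involve these signs. Thus (3.1) is a Rademacher sum whenever $x$ does not depend on them.

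**Lemma 3.1.** *W.h.p. $\|A\|\le2\sqrt M$, $|a_\nu|\le2\sqrt N$ and $|\langle a_\nu,e\rangle|\le L$ for all $\nu$ and $e\in\mathcal B$, and the following hold.*

*(a) On $\mathcal U$, $|H|+|\nabla H|+\|\nabla^2H\|\le C$ and $\|\nabla^2H(x)-\nabla^2H(x')\|\le C|x-x'|^{1/2}+N^{-c}$.*

*(b) For $e\in\mathcal B$ and $z\in\mathcal S_0\cap e^\perp$, we have $\langle e,\nabla^2H(z)e\rangle=-pH(z)+\vartheta_e(z)+O(N^{-c})$, where*
$$\vartheta_e(z)=\frac1{\sqrt{MN}}\sum_\nu\bar y_\nu(\langle a_\nu,e\rangle^2-1)\sigma''(\langle a_\nu,z\rangle).$$

*(c) For $e\in\mathcal B$, $z,z'\in\mathcal S_0\cap e^\perp$, and unit $w$ orthogonal to $V,e,z,z'$,*
$$\frac1M\sum_\nu\bar y_\nu^2\langle a_\nu,e\rangle^2\sigma''(\langle a_\nu,z\rangle)\sigma''(\langle a_\nu,z'\rangle)\langle a_\nu,w\rangle^2=\kappa_es^2\langle z,z'\rangle^{p-2}+O(N^{-c}).$$

A *query procedure* knows all $V^\top a_\nu$ and $\zeta_\nu$, and may use independent randomness. In each of at most $N^{1/3}$ rounds, it chooses $x\in V^\perp$ and observes $Ax$, then chooses $f\in\mathbb R^M$ and observes $QA^\top f$. Let $\mathcal Q$ be the span of the chosen vectors $x$.

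**Lemma 3.2.** *There is a function $\omega(\theta)=o(|\theta|)$ as $\theta\to0$, with $\omega(0)=0$, such that for every query procedure, fixed $\theta$ and $i\le r$, w.h.p.*
$$\sup_{\mathcal Q\cap\mathcal S_0}(H+\theta\vartheta_{v_i})\le2s/p+\omega(\theta)+o(1).$$

Both lemmas are proved in Appendix A.

### 3.2. Response functions and comparison inequalities

Given continuous functions $\mu_t$, $D_t$ and $\mathcal K(t,u)\in[0,s^2]$, and a number $\kappa\ge1$, define $\hat R$ and $\rho$ for $t\ge u$ by $\hat R(u,u)=\rho(u,u)=1$ and
$$\partial_t\hat R(t,u)=-\mu_t\hat R(t,u)+\int_u^t\mathcal K(t,u')\hat R(t,u')\hat R(u',u)\,du',\tag{3.3}$$
$$\partial_t\rho(t,u)=D_t\,\rho(t,u)+\kappa\int_u^t\mathcal K(t,u')\hat R(t,u')\rho(u',u)\,du'.\tag{3.4}$$
For $\kappa=1$ and $D=-\mu$ we have $\rho=\hat R$.

Let $J_\kappa$ be the Jacobi matrix on $\ell^2(\mathbb N)$ with zero diagonal and off-diagonal entries $\sqrt\kappa,1,1,\dots$, and let $\psi_\kappa(x)=(e^{xJ_\kappa})_{00}$. The norm of $J_\kappa$ is $2$ if $\kappa\le2$, and $\kappa/\sqrt{\kappa-1}$ otherwise. Indeed, an eigenvalue above $2$ has the form $g+1/g$ with $0<g<1$ and $g+1/g=\kappa g$. Thus $\gamma_i=s(\|J_{\kappa_i}\|-2)$. The first basis vector is cyclic, so $\psi_\kappa(x)\le e^{x\|J_\kappa\|}$ and $x^{-1}\log\psi_\kappa(x)\to\|J_\kappa\|$.

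**Lemma 3.3.** *The function $\rho$ is positive and nondecreasing in $-\mu$, $D$ and $\mathcal K$. It satisfies $\rho(t,u)\ge\rho(t,u')\rho(u',u)$ for $u\le u'\le t$. If $\mathcal K\ge b^2$ on $[u,t]^2$, with $b\ge0$, then*
$$e^{\int_u^t\min(-\mu,D)}\psi_\kappa(b(t-u))\le\rho(t,u)\le e^{\int_u^t\max(-\mu,D)}\psi_\kappa(s(t-u)).$$

*Proof.* After an integrating factor is inserted, the Picard iterations of (3.3) and (3.4) have nonnegative terms. This gives positivity and monotonicity. From time $u'$ onward, $\rho(\cdot,u)$ solves the equation of $\rho(\cdot,u')$ with an additional nonnegative source, which gives the product inequality.

Adding a function $f$ to both $-\mu$ and $D$ multiplies $\hat R$ and $\rho$ by $e^{\int_u^tf}$. For $\mu=D=0$ and $\mathcal K=b^2$, eliminating all coordinates but the first from $\dot w=bJ_\kappa w$ shows that $\rho=\psi_\kappa(b(t-u))$. The bounds follow by monotonicity. They also show that the iterations converge. ∎

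The *null flow* solves $\dot z_t=Q\nabla H(z_t)$, with $z_0$ uniform on $\mathcal S_0$. Let $B_t=Q\nabla^2H(z_t)Q$, acting on $V^\perp$, and let $\Phi(t,u)$ be the propagator of $\dot w=B_tw$. Set
$$R=\frac{\operatorname{tr}\Phi}{N-r},\qquad\mu_t=pH(z_t),\qquad\mathcal K(t,u)=s^2\langle z_t,z_u\rangle^{p-2},\qquad\Omega(t)=\int_0^t\lambda_{\max}(B_u)_+\,du,$$
$$b_{i,t}=Q\nabla^2H(z_t)v_i,\qquad D_{i,t}=\langle v_i,\nabla^2H(z_t)v_i\rangle .$$
Let $\hat R$ and $\rho_i$ solve (3.3) and (3.4) with these coefficients and $\kappa=\kappa_i$. The function $\mu$ is nondecreasing, and $\mu_0\prec N^{-1/2}$ w.h.p. Let $T'=\sup\{t\le T:e^{\Omega(t)}\le L\}$.

**Lemma 3.4.** *W.h.p., for $0\le u\le t\le T'$,*
$$\langle v_i,\nabla H(z_t)\rangle\prec N^{-1/2},\qquad\langle b_{i,t},\Phi(t,u)b_{i,u}\rangle=\kappa_i\mathcal K(t,u)R(t,u)+O(N^{-c}),$$
$$R(t,u)=e^{-\int_u^t\mu}+\int_u^te^{-\int_{t'}^t\mu}\int_u^{t'}\mathcal K(t',u')R(t',u')R(u',u)\,du'\,dt'+O(N^{-c}).\tag{3.5}$$

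*Proof.* For $e\in\mathcal B$ let $Q_e$ project onto $V^\perp\cap e^\perp$. Let $z^e$ solve $\dot z^e=Q_e\nabla H(z^e)$ from $Q_ez_0/|Q_ez_0|$. Thus $z^{v_i}=z$, and $z^e$ is independent of the sign vector $\epsilon$ of $(\langle a_\nu,e\rangle)_\nu$. By (3.1) and Hoeffding's inequality, $\langle e,\nabla H(z^e_t)\rangle\prec N^{-1/2}$. So $z^e$ solves the null equation with a defect $\prec N^{-1/2}$. Lemma 3.1(a) and Grönwall's inequality give $|z^e_t-z_t|\prec N^{-1/2}$ for $t\le T'$.

Let $\Phi^e$ be the propagator of $Q_e\nabla^2H(z^e_t)Q_e$, and let $b^e_t=Q_e\nabla^2H(z^e_t)e$. Then $\|\Phi^e\|\le2L$. The generators of $\Phi^e$ and $\Phi$ differ by $O(N^{-c})$ plus a bounded matrix of rank at most two. Duhamel's formula gives $N^{-1}\operatorname{tr}\Phi^e=R+O(N^{-c})$.

By (3.2), $b^e_t=\mathsf B_t\epsilon$, where the $N\times M$ matrix $\mathsf B_t$ does not depend on $\epsilon$ and $\|\mathsf B_t\|\prec N^{-1/2}$. The matrix $\mathsf B_t^\top\Phi^e\mathsf B_u$ has operator norm $\prec N^{-1}$ and rank at most $N$. By Hanson–Wright, its quadratic form in $\epsilon$ is within $N^{-c}$ of its trace. By Lemma 3.1(c), $N\mathsf B_u\mathsf B_t^\top=\kappa_e\mathcal K(t,u)Q_e+O(N^{-c})$, up to a matrix of bounded rank and norm $\prec1$. Hence
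$$\langle b^e_t,\Phi^e(t,u)b^e_u\rangle=\kappa_e\mathcal K(t,u)R(t,u)+O(N^{-c}).\tag{3.6}$$
Taking $e=v_i$ gives the first two claims.

Now let $e\in V^\perp$. Conditionally on $z^e$ and the other coordinates, $\vartheta_e(z^e_t)$ is a centered sum of independent subexponential variables, and so is $\prec N^{-1/2}$. Let $\psi(t,u)$ be the $(e,e)$ entry of the propagator of $Q\nabla^2H(z^e_t)Q$. It equals $\langle e,\Phi(t,u)e\rangle+O(N^{-c})$. Eliminating the component orthogonal to $e$ gives
$$\partial_t\psi(t,u)=\langle e,\nabla^2H(z^e_t)e\rangle\psi(t,u)+\int_u^t\langle b^e_t,\Phi^e(t,u')b^e_{u'}\rangle\psi(u',u)\,du' .$$
Insert Lemma 3.1(b) and (3.6), integrate, and average over $e\in\mathcal B\cap V^\perp$. This proves (3.5). ∎

### 3.3. Marginality of the null flow

**Proposition 3.5.** *For every $\varepsilon>0$ there is $t_0$ such that, for large $N$, with probability at least $1-\varepsilon$,*
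$$|\mu_t-2s|+\max_i|D_{i,t}+2s|+\lambda_{\max}(B_t)_+\le\varepsilon\qquad(t_0\le t\le T).$$

*Proof.* We may assume $\varepsilon K\le1/16$. Let $\varepsilon'>0$ be much smaller than $\varepsilon$.

*Step 1: the flow reaches the threshold.* Put $b=s-\varepsilon'/4$ and choose $\ell$ with $e^{-(2s-\varepsilon')\ell}\psi_1(b\ell)\ge2$. Let $t_0$ be a multiple of $\ell$, and suppose that $\mu_{t_0}\le2s-\varepsilon'$.

Since $\int_0^\infty|\dot z|^2\le C$, we have $\mathcal K\ge b^2$ on all but a bounded number of the intervals $[n\ell,(n+1)\ell]$. By Lemma 3.3, each such interval contributes a factor at least $2$ to $\hat R(t_0,0)$, and each other interval a factor at least $e^{-2s\ell}$. Thus $\hat R(t_0,0)\ge c'2^{t_0/\ell}$, with $c'>0$ independent of $t_0$.

On the other hand, $\Phi(t_0,0)$ is the Jacobian of the flow map. For data as in Lemma 3.1, the divergence theorem on $\mathcal S_0$ gives
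$$\mathbb E_{z_0}R(t_0,0)=\mathbb E_{z_0}\langle z_0,z_{t_0}\rangle+o(1)\le1+o(1).$$
For such data, $R(t_0,0)$ and $\hat R(t_0,0)$ are bounded by $e^{Ct_0}$. Their difference tends to zero in probability, by (3.5) and Grönwall's inequality. Markov's inequality for $\hat R\ge0$ gives
$$\mathbb P(\mu_{t_0}\le2s-\varepsilon')\le2^{-t_0/\ell}/c'+o(1).$$
Fix $t_0$ so that the first term is less than $\varepsilon/2$.

*Step 2: the threshold is a barrier.* Let $\hat z$ be the Euler scheme for the null flow, with step $N^{-1/4}$. At each iterate, run $\lceil\log^2N\rceil$ steps of the power method for $Q\nabla^2H(\hat z)Q+CQ$, from an independent Gaussian vector in $V^\perp$. By (3.1) and (3.2), this is a query procedure. W.h.p. all the starting vectors have overlap at least $N^{-2}$ with the corresponding top eigenvectors. So at every iterate, $\mathcal Q$ contains a unit vector $w$ whose Rayleigh quotient is within $o(1)$ of the top eigenvalue.

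Suppose that $t\ge t_0$ and that the current iterate satisfies $|\hat z-z_t|\le N^{-1/8}$. Then $H(\hat z)\ge2s/p-\varepsilon'$, whereas $H\le2s/p+o(1)$ on $\mathcal Q\setminus\{0\}$ by Lemma 3.2. This bounds $|\mu_t-2s|$ by $p\varepsilon'$. Expanding $H(\hat z+aw)+H(\hat z-aw)-2H(\hat z)$ gives
$$a^2\lambda_{\max}(B_t)\le2\varepsilon'+Ca^{5/2}+o(1).$$
With $a=(\varepsilon')^{2/5}$ we obtain $\lambda_{\max}(B_t)\le C(\varepsilon')^{1/5}$.

Lemma 3.2 with $\pm\theta$ gives $|\vartheta_{v_i}(\hat z/|\hat z|)|\le(\varepsilon'+\omega(\theta)+\omega(-\theta)+o(1))/\theta$. Take $\theta=\sqrt{\varepsilon'}$. By Lemma 3.1(a) and (b), all the claimed bounds hold at time $t$ if $\varepsilon'$ is small enough.

As long as $|\hat z-z_t|\le N^{-1/8}$, the Euler error is therefore at most $CTN^{-1/4}e^{Ct_0+\varepsilon t}\ll N^{-1/8}$. So this condition holds up to time $T$. ∎

**Corollary 3.6.** *W.h.p. $e^{\Omega(T)}\le N^{o(1)}$, so that $T'=T$. Moreover, for $u\le t\le T$,*
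$$\rho_i(t,u)\le Le^{\gamma_i(t-u)},\qquad\rho_i(t,0)\ge L^{-1}e^{\gamma_it},\qquad\int_0^t|R-\hat R|(t,u)\,du\le N^{-c}.$$

*Proof.* The bound on $\Omega$ and the upper bound on $\rho_i$ follow from Proposition 3.5 and Lemma 3.3. For the lower bound, note that $\int_{t_0}^T|\dot z|^2\le2\varepsilon$. On every interval of length $\ell$ after $t_0$, we therefore have $\mathcal K\ge s^2-C\ell\varepsilon$. Given $\varepsilon_1>0$, take $\ell$ large and then $\varepsilon$ small. Each such interval contributes at least $e^{(\gamma_i-\varepsilon_1)\ell}$ to $\rho_i(t,0)$, and the leftover time costs a constant factor.

For the last bound, let $\varpi=2s+\eta^2/K$, so that $\mu\le\varpi$ on $[0,T]$ w.h.p. Multiply $R$ and $\hat R$ by $e^{\int_u^t(\mu-\varpi)}$, and call the results $P$ and $\hat P$. With $\Pi(t,u)=e^{-\varpi(t-u)}$ and $\star$ denoting composition of kernels, (3.5) reads
$$P=\Pi+\Pi\star(\mathcal KP)\star P+O(N^{-c}).$$
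The kernel $\hat P$ solves this equation exactly. The norm $\|P\|=\sup_t\int_0^t|P(t,u)|\,du$ is submultiplicative, so $\|P\|\le(1+s^2\|P\|^2)/\varpi+o(1)$.

Since $2/\varpi<1/s$, continuity in the time horizon gives $\|P\|\le1/s$, and likewise $\|\hat P\|\le1/s$. Subtracting the equations gives $\|P-\hat P\|\le(2s/\varpi)\|P-\hat P\|+O(N^{-c})$. Undoing the multiplication costs a factor $\prec1$. ∎

**Lemma 3.7.** *W.h.p. over the data, the following holds. For every fixed unit vector $e$, $t\le T$ and $1\le u\le N^{4/5}$, with probability at least $1-Ce^{-cu}$ over $z_0$,*
$$|\langle e,z_t\rangle|+|\langle e,Q\nabla H(z_t)\rangle|\prec\sqrt{u/N}.$$

*Proof.* For typical data, the set $\mathcal G$ of initial points with $e^{\Omega(T)}\le L$ has measure at least $1/2$. It is symmetric, since $H$ is even. Each of the two inner products is an odd function $f$ of $z_0$, so $\mathcal G\cap\{f\le0\}$ has measure at least $1/4$. By Grönwall's inequality, $f\le CL\sqrt{u/N}$ within distance $\sqrt{u/N}$ of this set. Concentration on the sphere bounds the measure of the complement of this neighborhood by $Ce^{-cu}$. The same argument applies to $-f$. ∎

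### 3.4. Evolution equations for the correlations

Write $x_j=Vm_j+q_j$ with $q_j=Qx_j$, and put
$$G_{ij}=\langle v_i,\nabla H(x_j)\rangle,\qquad\pi_j(m)=p\beta\lambda_j\sum_i\lambda_im_{ij}^p\ge0 .$$
Let $\Upsilon_{jk}$ be defined as $\Lambda_{jk}$ in (2.1), with $H$ in place of $F$. On the unit sphere, $\nabla S(x)=p\sum_i\lambda_i\langle v_i,x\rangle^{p-1}v_i-pS(x)x$. Hence
$$\dot q_j=\lambda_jQ\nabla H(Vm_j+q_j)-\pi_j(m)q_j-\sum_{k\ne j}\Lambda_{jk}q_k,\tag{3.7}$$
$$\dot m_{ij}=\lambda_jG_{ij}+p\beta\lambda_i\lambda_jm_{ij}^{p-1}-\pi_j(m)m_{ij}-\sum_{k\ne j}\Lambda_{jk}m_{ik},\tag{3.8}$$
$$\Lambda_{jk}=\Upsilon_{jk}+\frac{p\beta}2\sum_i\lambda_i\big(\lambda_jm_{ij}^{p-2}+\lambda_km_{ik}^{p-2}\big)m_{ij}m_{ik}.\tag{3.9}$$

## 4. Proof of main results

We now prove Proposition 2.1. Let $z_j(t)$ be the null flow started at $z_j(0)$ and evaluated at time $\lambda_jt$. We work on the event where (2.2) and the conclusions of Section 3 hold for these $r$ null flows.

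### 4.1. A priori bounds

Column $j$ is *free* for $t\le\tau_j$ and *locked* for $t\ge\tau_j+\delta$. The entry $(i,j)$ is *active* for $t\le\tau_i\wedge\tau_j$. Write $|\Lambda_j|=\sum_{k\ne j}|\Lambda_{jk}|$ and $|\Lambda|=\sum_j|\Lambda_j|$.

Since the SNRs are distinct, there is $c_0>0$ such that $N^{-1/2}$, $1/\beta$ and all $E_{ij}(T_{i\wedge j})$ with $i\ne j$ and $i\wedge j\le r_{\rm c}$ are at most $m_*N^{-2c_0}$. Let $\mathcal T\le T$ be the supremum of the times up to which the following hold.

- **(H1)** Active entries satisfy $|m_{ij}(t)|\le N^{\sqrt\eta}E_{ij}(t)$. If column $j$ is free, then $t\le T_j+\sqrt\eta\log N$.
- **(H2)** $|m_{ij}|\le m_*N^{-c_0}$ for $i\ne j$.
- **(H3)** Free columns satisfy $|x_j-z_j|\le m_*^{1/2}$. Locked columns satisfy $|m_{jj}|\ge3/4$.
- **(H4)** $\int_0^t|\Lambda|\le\delta^{1/2}$.

These bounds hold strictly at time zero. We will improve each of them on $[0,\mathcal T]$, which forces $\mathcal T=T$. Until then, all times are at most $\mathcal T$.

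By (H1), $\tau_j\le\mathcal T$ implies $j\le r_{\rm c}$ and $|\tau_j-T_j|\le C\sqrt\eta\log N$. The columns therefore cease to be free in their natural order, at intervals of at least $c\log N$. A free column has $\pi_j\le N^{-c}|m_j|$, and a locked column has $\pi_j\ge c\beta$.

Put $d_j=p\beta\lambda_j^2m_{jj}^{p-2}$. By (H2), $\beta m_{ij}^{p-2}\le N^{-c}$ for $i\ne j$. Thus $\pi_j=d_jm_{jj}^2+O(N^{-c})$, and
$$\Lambda_{jk}=\Upsilon_{jk}+\tfrac12(d_jm_{jj}m_{jk}+d_km_{kk}m_{kj})+O\Big(N^{-c}\sum_i|m_{ij}m_{ik}|\Big),\tag{4.1}$$
$$\dot m_{jj}=d_jm_{jj}(1-m_{jj}^2)+\lambda_jG_{jj}+O\big(N^{-c}|m_{jj}|+m_*|\Lambda|\big).\tag{4.2}$$
For $i\ne j$ we have $\dot m_{ij}=-\pi_jm_{ij}+O(1+|\Lambda|)$. So the derivative of each bounded function $|m_{ij}|$ is a term of constant sign plus $O(1+|\Lambda|)$. It follows that
$$\int_0^{\mathcal T}\Big(|\dot m|+\beta\sum_j|m_{jj}|^{p-1}(1-m_{jj}^2)\Big)\le C\log N.\tag{4.3}$$

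Define the row and column sizes
$$\mathsf R_i(t)=N^{-1/2}+\sup_{u\le t}\max_j|m_{ij}(u)|,\qquad\mathsf C_j(t)=N^{-1/2}+\sup_{u\le t}\max_{l\ge j}|m_l(u)|.$$
Let $\tau_i^+$ be the first time at which $|m_{ii}|=1/4$. By (H3), $\tau_i^+\wedge\mathcal T\le\tau_i+\delta$.

### 4.2. Driven systems

An *input* is a pair $\theta=(n,\Gamma)$ of Lipschitz paths of $r\times r$ matrices. The *driven system* is
$$\dot q^\theta_j=\lambda_jQ\nabla H^\circ(x^\theta_j)-\pi_j(n)q^\theta_j-\sum_{k\ne j}\dot\Gamma_{jk}q^\theta_k,\qquad x^\theta_j=V^\circ n_j+q^\theta_j,\tag{4.4}$$
stopped if some $x^\theta_j$ leaves $\mathcal U$. With $H^\circ=H$, $V^\circ=V$, initial value $q(0)$ and the *exact input* $(m,\int_0^\cdot\Lambda)$, this is (3.7). We use three modifications.

| Variant | Modification | Removed randomness | Time range |
|---|---|---|---|
| $(\mathrm S_\nu)$ | $H^\circ$ omits the $\nu$th summand of $F$ | sample $\nu$ | $t\le\mathcal T$ |
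| $(\mathrm R_i)$ | $V^\circ$ has its $i$th column set to zero | signs of the $\langle a_\nu,v_i\rangle$ | $t\le\tau_i^+$ |
| $(\mathrm C_j)$ | only columns $k<j$ are kept, started at $z_k(0)$ | $z_l(0)$ for $l\ge j$ | $t\le\tau_j$ |

For a deterministic input, the solution does not depend on the removed randomness. We write $q^\circ,x^\circ$ for the solution with the exact input.

Call a point *admissible* for column $j$ if it is within $1/3$ of $x_j$ and, when the column is free, within $L^{-1/2}$ of $z_j$. The admissible points form a convex subset of $\mathcal U$.

**Lemma 4.1 (Stability).** *Let $\mathsf A_j(t)$ be an average of $\lambda_jQ\nabla^2H^\circ Q$ over admissible points. Let $\pi_j(t)\ge0$, with $\pi_j\ge c\beta$ when column $j$ is locked. Then*
$$\lambda_{\max}(\mathsf A_j)-\pi_j\le\varkappa-\pi_j/2,\qquad\text{where }\varkappa(t)\ge0\text{ and }e^{\int_0^{\mathcal T}\varkappa}=N^{o(1)}.$$
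*Consequently, solutions of $\dot w_j=(\mathsf A_j-\pi_j)w_j-\sum_k\dot\Gamma_{jk}w_k+f_j+\pi_jf_j'$ satisfy*
$$|w_j(t)|\le N^{o(1)}\Big(|w_j(0)|+\sup_{[0,t]}|f'_j|+\int_0^t|f_j|+\sum_k\int_0^t|\dot\Gamma_{jk}||w_k|\Big).$$
*If $\int|\dot\Gamma|\le C\delta^{1/2}$, the last term may be dropped after taking the maximum over $j$.*

*Proof.* One summand of $F$ has Hessian $\prec1/\beta$, so Lemma 3.1(a) also applies to $H^\circ$. While the column is free, $\mathsf A_j$ is within $CL^{-1/4}$ of $\lambda_jB_{\lambda_jt}$, and we use Corollary 3.6. During the next interval, of length $\delta$, we use $\|\mathsf A_j\|\le C$. Afterwards $\|\mathsf A_j\|\le\pi_j/2$. The rest is Duhamel's formula. ∎

Subtract (4.4), with the exact input, from (3.7). The source in the equation for $w_k=q_k-q_k^\circ$ is $\prec M^{-1/2}$ in variant $(\mathrm S_\nu)$, is $O(|m_{ik}|)$ in $(\mathrm R_i)$, and is $O(|\Lambda|)$ in $(\mathrm C_j)$. Lemma 4.1 gives
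$$
\begin{aligned}
(\mathrm S_\nu):&\quad|w_k|\prec M^{-1/2},\\
(\mathrm R_i):&\quad|w_k|\le N^{o(1)}\min(\delta,\mathsf R_i),\qquad|w_k|\prec\sup_{[0,t]}|m_{ik}|+\mathsf R_i\int_0^t|\Lambda_k|,\\
(\mathrm C_j):&\quad|w_k|\le N^{o(1)}\delta^{1/2}.
\end{aligned}\tag{4.5}
$$
By continuity, these bounds keep the points $x_k^\circ$ admissible throughout the respective time ranges.

**Lemma 4.2 (Approximation of the input).** *For $N^{-3/4}\le\epsilon\le1/L$, there is a deterministic set $\Theta_\epsilon$ of inputs with $\log|\Theta_\epsilon|\le C\epsilon^{-1}\log^2N$ and the following property. Some $\theta_\epsilon\in\Theta_\epsilon$ satisfies $|x_k^{\theta_\epsilon}-x_k^\circ|\le N^{o(1)}\epsilon$ in each variant, throughout its time range.*

*Proof.* The exact input is $C\beta$-Lipschitz, and has total variation at most $C\log N$ by (4.3) and (H4). From a time grid of mesh $N^{-p-2}$, select $O(\epsilon^{-1}\log N)$ points between which its variation is at most $\epsilon$. Round its values at these points to multiples of $N^{-2}$, and interpolate linearly. Finally, shrink each entry of the first component towards zero by $2\epsilon$, setting smaller entries to zero.

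The possible outcomes form a set $\Theta_\epsilon$ of the stated size. The outcome $\theta=(n,\Gamma)$ satisfies
$$|n-m|\le C\epsilon,\qquad|n_{ij}|\le|m_{ij}|,\qquad\int|\dot\Gamma|\le C\delta^{1/2},\qquad|\mathsf E|\le C\epsilon,\quad\text{where }\mathsf E=\int_0^\cdot\Lambda-\Gamma .$$
In particular, $|\pi_j(n)-\pi_j(m)|\le C\epsilon\beta|m_j|^{p-1}$.

Set $\hat w_j=q_j^\circ-q_j^\theta+\sum_k\mathsf E_{jk}q_k^\circ$. The terms in $\dot{\mathsf E}$ cancel on differentiation. So $\hat w$ solves the equation of Lemma 4.1, with $\pi_j=\pi_j(n)$, $|f_j'|\le C\epsilon$ and
$$|f_j|\le C\epsilon\big(1+|\dot\Gamma|+|\dot q^\circ|+\beta|m_j|^{p-1}|q_j^\circ|\big).$$
From $\frac d{dt}|q_j^\circ|\le C(1+|\Lambda|)-\pi_j(m)|q_j^\circ|$ we get $\int\pi_j(m)|q_j^\circ|\le C\log N$, and hence $\int|\dot q^\circ|\le C\log N$. Also
$$\beta|m_j|^{p-1}\le C\big(1+\pi_j(m)+\beta|m_{jj}|^{p-1}(1-m_{jj}^2)\big).$$
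By (4.3), $\int|f_j|\le C\epsilon\log N$. Lemma 4.1 gives the claim, which in turn keeps $x^\theta_j$ admissible. ∎

**Lemma 4.3 (Decoupling).** *W.h.p. the following hold in the respective variants and time ranges.*

*$(\mathrm S_\nu)$ For every $k$, $|\langle a_\nu,x_k^\circ\rangle|\le N^{o(1)}L^{1/2}$.*

*$(\mathrm R_i)$ For every $k$, $\langle v_i,\nabla H(x_k^\circ)\rangle\prec N^{-1/2}$. If $(i,k)$ is active, then $|\langle v_i,\nabla H(x_k^\circ)-\nabla H(z_k)\rangle|\le N^{-1/2-c}$.*

*$(\mathrm C_j)$ Put $x_l^\circ=z_l$ for $l\ge j$. For $l\ge j$ and $k\ne l$,*
$$|\langle x_k^\circ,z_l\rangle|+|\langle x_k^\circ,\nabla H(z_l)\rangle|+|\langle z_l,\nabla H(x_k^\circ)\rangle|\prec N^{-1/2}.$$

*Proof.* Consider the following functions $\Psi(x)$:

- in $(\mathrm S_\nu)$, the function $\langle a_\nu,x\rangle/\sqrt N$;
- in $(\mathrm R_i)$, the function $\langle v_i,\nabla H(x)\rangle$ on $v_i^\perp$;
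- in $(\mathrm C_j)$, the functions $\langle x,z_l\rangle$, $\langle x,Q\nabla H(z_l)\rangle$ and $\langle z_l,\nabla H(x)\rangle$.

Each is $C$-Lipschitz on $\mathcal U$. Let $x,x'\in\mathcal U$ be independent of the removed randomness, and let $1\le u\le N^{4/5}$. With conditional probability at least $1-Ce^{-cu}$,
$$|\Psi(x)|\le\mathsf b\sqrt{u/N},\qquad|\Psi(x)-\Psi(x')|\le\mathsf b\,|x-x'|\sqrt{u/N}.\tag{4.6}$$
In the first case $\mathsf b=2$, by the Gaussian tail bound. In the second, $\mathsf b=L^C$, by (3.1), Hoeffding's inequality and the bound on $\|A\|$. In the third, $\mathsf b=L^C$, by Lemma 3.7.

For each dyadic $\epsilon\in[N^{-3/4},1/L]$, apply (4.6) with $u=\epsilon^{-1}\log^3N$. Take a union bound over all pairs of inputs in $\Theta_\epsilon\cup\Theta_{2\epsilon}$ (only $\Theta_\epsilon$ at the coarsest level), all indices and all grid times. Now telescope along the inputs $\theta_\epsilon$ of Lemma 4.2. The coarsest point contributes $N^{o(1)}\mathsf b\sqrt{L/N}$, the step at level $\epsilon$ contributes $N^{o(1)}\mathsf b\sqrt{\epsilon/N}$, and the remainder is $N^{-3/4+o(1)}$. Thus
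$$|\Psi(x_k^\circ)|\le N^{o(1)}\mathsf b\sqrt{L/N}.$$

If $(i,k)$ is active, then $|x_k^\circ-z_k|\le2m_*^{1/2}$ by (H3) and (4.5). The point $z_k$ is also independent of the signs, so we may start the chain from it, at level $\epsilon\asymp m_*^{1/2}$. This gives $\Psi(x_k^\circ)-\Psi(z_k)\prec m_*^{1/4}N^{-1/2}$.

In $(\mathrm C_j)$, pairs $k,l\ge j$ are covered directly by Lemma 3.7, and the $V$-component of $\nabla H(z_l)$ by Lemma 3.4. ∎

From now on we also assume the event of Lemma 4.3.

### 4.3. Separation of rows and columns

With coefficients computed along the $j$th null flow, define
$$(\mathcal L_{ij}f)(t)=\lambda_jD_{i,\lambda_jt}f(t)+\lambda_j^2\kappa_i\int_0^t(\mathcal K\hat R)(\lambda_jt,\lambda_ju)f(u)\,du .$$
The fundamental solution of $\dot f=\mathcal L_{ij}f$ is $\rho_{ij}(t,u)=\rho_i(\lambda_jt,\lambda_ju)$.

**Lemma 4.4 (Rows).**

*(a) For $t\le\tau_i^+$ and every $j$, $G_{ij}\prec\mathsf R_i$.*

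*(b) For $t\le\tau_i$, $\mathsf R_i(t)\le C\big(N^{-1/2}+\max_k\sup_{u\le t\wedge\tau_k}|m_{ik}(u)|\big)$.*

*(c) If $(i,j)$ is active, then*
$$\lambda_jG_{ij}-\lambda_j\langle v_i,\nabla H(z_j)\rangle-\mathcal L_{ij}m_{ij}\prec N^{-c}\Big(N^{-1/2}+\sup_{[0,t]}|m_{ij}|\Big)+\mathsf R_i\int_0^t|\Lambda_j| .$$

*Proof.* We use variant $(\mathrm R_i)$, in which $x_j-x_j^\circ=m_{ij}v_i+w_j$. Part (a) follows from (4.5), Lemma 4.3 and the Lipschitz bound on $\nabla H$.

For (b), let $\tau_k<t$. By (3.8) and (a), $\frac d{dt}|m_{ik}|\le-\pi_k|m_{ik}|+(L^C+|\Lambda|)\mathsf R_i$. Since $\pi_k\ge c\beta$ after $\tau_k+\delta$,
$$|m_{ik}(t)|\le|m_{ik}(\tau_k)|+\big(L^C(\delta+1/\beta)+\delta^{1/2}\big)\mathsf R_i(t).$$
The last term is $o(\mathsf R_i)$, and (b) follows.

For (c), both $x_j$ and $x_j^\circ$ are within $2m_*^{1/2}$ of $z_j$. We may replace the Hessian on the segment between them by its value at $z_j$, with error $N^{-c}$. Evaluating $B,b_i,D_i$ at time $\lambda_jt$, we get
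$$\dot w_j=\lambda_j(Bw_j+b_im_{ij})+O\big(N^{-c}(|m_{ij}|+|w_j|)\big)-\sum_{k\ne j}\Lambda_{jk}w_k,\qquad w_j(0)=0,$$
$$G_{ij}=\langle v_i,\nabla H(x_j^\circ)\rangle+D_im_{ij}+\langle b_i,w_j\rangle+O\big(N^{-c}(|m_{ij}|+|w_j|)\big).$$
Solve the first equation with $\Phi$, insert the result in the second, and bound the errors by (4.5). Lemma 4.3 replaces $x_j^\circ$ by $z_j$ in the first term. Lemma 3.4 and Corollary 3.6 replace the kernel $\langle b_i,\Phi b_i\rangle$ by $\kappa_i\mathcal K\hat R$. ∎

**Lemma 4.5 (Columns).** *For $t\le\tau_j$,*
$$|x_j-z_j|+\int_0^t|\Lambda_j|\prec\mathsf C_j,\qquad\mathsf C_j(t)\le C\Big(N^{-1/2}+\max_{l\ge j}\max_k\sup_{u\le t\wedge\tau_k}|m_{kl}(u)|\Big).$$

*Proof.* We use variant $(\mathrm C_j)$, and put $q_l^\circ=z_l$ and $w_l=q_l-z_l$ for $l\ge j$. Let
$$\mathsf W=\sup_{[0,t]}\max_k|w_k|,\qquad\mathsf I=\sum_{l\ge j}\int_0^t|\Lambda_l| .$$
Throughout, $l\ge j$ and $k\ne l$. Lemmas 3.4 and 4.3 give $|\Upsilon_{kl}|+|G_{kl}|\prec\mathsf W+\mathsf C_j$.

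*Step 1: an energy estimate.* Differentiate $\frac12\sum_k|w_k|^2$. The Hessian terms are controlled by Lemma 4.1. The equation for $w_l$ has an additional source $O(|m_l|)$. Multipliers between two columns with indices below $j$ contribute $O(|\Lambda|\sum_k|w_k|^2)$. Every other multiplier $\Lambda_{kl}$ appears with the factor
$$\langle w_k,q_l\rangle+\langle w_l,q_k\rangle=\langle q_k,q_l\rangle-\langle q_k^\circ,z_l\rangle+\langle w_k,w_l\rangle .$$
The orthogonality of the frame gives $\langle q_k,q_l\rangle=-\langle m_k,m_l\rangle=O(\mathsf C_j)$. The second term is $\prec N^{-1/2}$ by Lemma 4.3. By Grönwall's inequality, (H4) and (2.2),
$$\mathsf W^2\prec\mathsf C_j(\mathsf C_j+\mathsf W+\mathsf I).\tag{4.7}$$

*Step 2: the multipliers.* Column $l$ is free, so (4.1) gives
$$\Lambda_{kl}-\tfrac12d_km_{kk}m_{kl}\prec\mathsf W+\mathsf C_j .$$
Inserting this in (3.8), we find
$$\frac d{dt}|m_{kl}|\le-\tfrac12d_km_{kk}^2|m_{kl}|+L^C(\mathsf W+\mathsf C_j)+m_*|\Lambda_l| .\tag{4.8}$$
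Hence $\int_0^td_km_{kk}^2|m_{kl}|\prec\mathsf W+\mathsf C_j+m_*\mathsf I$. This bounds the integral of $d_k|m_{kk}m_{kl}|$ over the times at which $|m_{kk}|\ge1/2$. Over the remaining times, that integral is $\prec\mathsf C_j$ by (4.3).

Thus $\mathsf I\prec\mathsf W+\mathsf C_j+m_*\mathsf I$, and the last term can be absorbed. With (4.7), we obtain $\mathsf W+\mathsf I\prec\mathsf C_j$, which is the first claim.

Finally, if $\tau_k<t$, the damping in (4.8) is at least $c\beta$ after $\tau_k+\delta$. So $|m_{kl}(t)|\le|m_{kl}(\tau_k)|+L^C(\delta+1/\beta+m_*)\mathsf C_j$, which gives the second claim. ∎

### 4.4. Escape from the equator

Define
$$U(t)=\max_k\lambda_k(t\wedge T_k),\qquad W(t)=\max_k\gamma_k(t\wedge T_k).$$
By (H1) and Lemmas 4.4(b) and 4.5,
$$\mathsf R_i\le N^{-1/2+C\sqrt\eta}e^{\gamma_iU}\quad(t\le\tau_i),\qquad\mathsf C_j\le N^{-1/2+C\sqrt\eta}e^{\lambda_jW}\quad(t\le\tau_j).\tag{4.9}$$

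We have $UW\le t_*t$. Indeed, for any $k,l$, the product $\lambda_k\gamma_l(t\wedge T_k)(t\wedge T_l)$ is either zero or at most $\lambda_n\gamma_nT_nt=t_*t$, where $n=k\wedge l$. For $t\le T_i\wedge T_j$ we also have $(U-\lambda_jt)(W-\gamma_it)\ge0$. Expanding this product gives
$$\gamma_iU+\lambda_jW\le\lambda_j\gamma_it+t_* .$$
An active entry has $t\le T_i\wedge T_j+\sqrt\eta\log N$, and $U,W$ are Lipschitz. Hence, for active entries,
$$\mathsf R_i\mathsf C_j\le N^{C\sqrt\eta}\,m_*E_{ij}.\tag{4.10}$$

Combine (3.8), Lemmas 4.4(c) and 4.5, (H1) and (4.10). Every active entry satisfies the scalar equation
$$\dot m_{ij}=\mathcal L_{ij}m_{ij}+\lambda_j\langle v_i,\nabla H(z_j)\rangle+p\beta\lambda_i\lambda_jm_{ij}^{p-1}+e_{ij},\qquad\int_0^t|e_{ij}|\le N^{-c}E_{ij}(t).\tag{4.11}$$
Splitting time into unit intervals, the error bound also gives
$$\int_0^te^{-\lambda_j\gamma_iu}|e_{ij}(u)|\,du\le N^{-1/2-c}.\tag{4.12}$$

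**Lemma 4.6.** *Active entries satisfy $m_{ij}\prec\delta^{-2}E_{ij}$. Outside an event of probability at most $r\delta$, a column $j\le r_{\rm c}$ that is free at time $t\le\mathcal T$ has $t<t_j:=T_j+\frac12\sqrt\eta\log N$. In particular, (H1) improves.*

*Proof.* Variation of constants, Lemma 3.4, Corollary 3.6 and (4.12) give
$$\frac{|m_{ij}(t)|}{E_{ij}(t)}\prec1+\int_0^t\beta m_{ij}^{p-2}\,\frac{|m_{ij}|}{E_{ij}}\,du .$$
So $m_{ij}\prec E_{ij}$ as long as $\beta m_{ij}^{p-2}\le\delta$. For $i\ne j$ this condition follows from (H2). For $i=j$ it holds, by continuity, while $E_{jj}\le\delta m_*$. After that time, $|m_{jj}|\le m_*/\delta\le\delta^{-2}E_{jj}$ until $\tau_j$.

For the second claim, condition on the data, on $Q\mathsf Z$, and on all entries of $V^\top\mathsf Z$ except $g=\sqrt N(V^\top\mathsf Z)_{jj}$, which is a standard Gaussian. This fixes $z_j$ and $\mathcal L_{jj}$. Call $g$ *bad* if all the events assumed so far hold and $t_j\le\tau_j\wedge\mathcal T$.

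Suppose that $g$ and $g'\ge g+\delta$ are both bad, and let $\Delta=m'_{jj}-m_{jj}$ be the difference of the corresponding correlations. Since $x\mapsto x^{p-1}$ is increasing, (4.11) gives
$$\dot\Delta=\mathcal L_{jj}\Delta+\varphi(t)\Delta+e'_{jj}-e_{jj},\qquad\varphi\ge0 .$$
Let $\tilde\rho$ be the fundamental solution with the potential $\varphi$ included. By Lemma 3.3, $\tilde\rho\ge\rho_{jj}$ and $\tilde\rho(t,u)\le\tilde\rho(t,0)/\rho_{jj}(u,0)$. Therefore, by (2.2), (4.12) and Corollary 3.6,
$$\Delta(t_j)\ge\tilde\rho(t_j,0)\Big(\Delta(0)-\int_0^{t_j}\frac{|e_{jj}|+|e'_{jj}|}{\rho_{jj}(u,0)}\,du\Big)\ge\frac{\delta}{2L}E_{jj}(t_j)\ge\frac\delta{2L}\,m_*N^{c\sqrt\eta}.$$
This exceeds $2m_*/\delta$, although both correlations are at most $m_*/\delta$ in absolute value. So the bad set has diameter at most $\delta$, and hence probability at most $\delta$. ∎

### 4.5. Sequential elimination

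**Lemma 4.7.** *The bounds (H2), (H3) and (H4) improve on $[0,\mathcal T]$.*

*Proof.* *The bound (H3).* For a free column, Lemma 4.5 gives $|x_j-z_j|\prec m_*/\delta\ll m_*^{1/2}$.

On $[\tau_k,\tau_k^+]$ let $\tilde m=|m_{kk}|+Cm_*\int_{\tau_k}^t|\Lambda|$, with $C$ large enough to cancel the last error in (4.2). Then $|m_{kk}|\le\tilde m\le|m_{kk}|+m_*$. As long as $\tilde m$ has been nondecreasing, $|m_{kk}|\ge\tilde m/2$ and $\mathsf R_k\le2\tilde m$. By (4.2) and Lemma 4.4(a),
$$\dot{\tilde m}\ge c\beta\tilde m^{p-1}-L^C\tilde m\ge\tfrac c2\beta\tilde m^{p-1},$$
because $\beta\tilde m^{p-2}\ge c\delta^{-2}$. So $\tilde m$ keeps increasing, and this phase lasts at most $C\delta^2$.

After $\tau_k^+$, and while $|m_{kk}|\ge1/8$, the bound $|G_{kk}|\le C$ gives
$$\frac d{dt}(1-|m_{kk}|)\le-c\beta(1-|m_{kk}|)+C+Cm_*|\Lambda| .$$
By (H4), $|m_{kk}|$ stays above $1/8$, and
$$1-|m_{kk}|\le m_*\qquad(t\ge\tau_k+\delta/2).\tag{4.13}$$

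*The bound (H2).* Fix $k<l$. If $k>r_{\rm c}$, both $(k,l)$ and $(l,k)$ remain active, and (H1) suffices. Otherwise, $U(T_k)=\lambda_kT_k$ and $W(T_k)=\gamma_kT_k$. For $t\le\tau_k+\delta$, (4.9) and the choice of $c_0$ then give
$$|m_{kl}|+|m_{lk}|\le\mathsf C_l+\mathsf R_l\le m_*N^{-2c_0+C\sqrt\eta}.$$

For $t\ge\tau_k+\delta$, put $\bar d=p\beta\lambda_k^2$. Then $d_k=(1-o(1))\bar d$ by (4.13), and $d_l\le\bar d$. Equations (3.8) and (4.1) give
$$\frac d{dt}|m_{kl}|\le-(\tfrac12-o(1))\bar d\,|m_{kl}|+\tfrac12\bar d\,|m_{lk}|+\phi,\qquad\frac d{dt}|m_{lk}|\le-(1-o(1))\bar d\,|m_{lk}|+\tfrac12\bar d\,|m_{kl}|+\phi,$$
where
$$\phi=C\big(|G_{kl}|+|G_{lk}|+|\Upsilon_{kl}|+N^{-c}\big)+\sum_{j\ne k,l}\big(|\Lambda_{lj}m_{kj}|+|\Lambda_{kj}m_{lj}|\big).$$
Hence $Z_{kl}=Z_{lk}:=|m_{kl}|+\frac23|m_{lk}|$ satisfies
$$\dot Z_{kl}\le-c\beta Z_{kl}+2\phi .\tag{4.14}$$
Since $\phi\le C+Cm_*N^{-c_0}|\Lambda|$, we get
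$$Z_{kl}\le Z_{kl}(\tau_k+\delta)+C/\beta+Cm_*N^{-c_0}\delta^{1/2}\ll m_*N^{-c_0}.$$

*The bound (H4).* Again let $k<l$. Up to time $\tau_l$, Lemma 4.5 gives $\int|\Lambda_{kl}|\le N^{-c}$. After $\tau_l$, column $k$ is locked, and (4.1) and (4.14) give
$$\int_{\tau_l}^t|\Lambda_{kl}|\le N^{-c}+C\int_{\tau_l}^t\big(|G_{kl}|+|G_{lk}|+|\Upsilon_{kl}|\big).$$
The last integrand is bounded on $[\tau_l,\tau_l+\delta]$. Afterwards, (4.13) bounds it by
$$C\big(m_*^{1/2}+|\langle v_k,\nabla H(v_l)\rangle|+|\langle v_l,\nabla H(v_k)\rangle|\big).$$
By (3.1) and Hoeffding's inequality, this is at most $N^{-c}$ w.h.p. Thus $\int_0^t|\Lambda|\le C\delta\ll\delta^{1/2}$. ∎

*Proof of Proposition 2.1.* By Lemmas 4.6 and 4.7, $\mathcal T=T$ w.h.p. Part (i) follows from (H2) and (4.9). The estimate on $\tau_j$ in (ii) follows from (H1).

For the error bound in (ii), note that $|\Lambda_{jl}|\le C+C\beta Z_{jl}$ for every pair, by (4.1). Thus, in (4.14), $\phi\le C+C\beta m_*\sum_{j\ne k}Z_{kj}$. Let $\bar Z$ be the sum of the $Z$'s over all pairs meeting $\{1,\dots,k\}$. After $\tau_k+\delta$ it satisfies $\dot{\bar Z}\le-c\beta\bar Z+C$, so $\bar Z\le C/\beta$ after $\tau_k+2\delta$.

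From then on $|\Lambda_k|\le C$, and (3.7) gives $\frac d{dt}|q_k|\le-c\beta|q_k|+C$. So $|q_k|\le C/\beta$ after $\tau_k+3\delta$. All components of $x_k$ orthogonal to $v_k$ are then $O(1/\beta)$, which proves (ii).

Finally, variant $(\mathrm S_\nu)$ of (4.5) and Lemma 4.3 gives
$$|\langle a_\nu,x_j\rangle|\le|\langle a_\nu,x_j^\circ\rangle|+2\sqrt N\,|w_j|\le N^{o(1)}L^{1/2}+L^C/\beta\le L/2 .$$
This proves (iii). ∎

## Appendix A. Concentration properties of the empirical moment tensor

Truncation changes each Gaussian expectation below by less than any power of $N$, and we ignore these changes.

*Proof of Lemma 3.1.* The first bounds are standard. We use Bernstein's inequality in the following form. If independent variables satisfy $\mathbb E|Z_\nu|^k\le k!\,vb^{k-2}$ for $k\ge2$, their centered sum is at most $C(\sqrt{Mvu}+bu)$ in absolute value, with probability at least $1-2e^{-u}$.

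(a) Gaussian integration by parts gives $\mathbb E[y\,h(\langle a,x\rangle)]=\sum_i\lambda_i\langle v_i,x\rangle^p$ for every $x$. So $H(x)=\hat H(x/|x|)$, where $\hat H$ is the centered version of $(MN)^{-1/2}\sum_\nu\bar y_\nu\sigma(\langle a_\nu,x\rangle)$ on the unit ball. For unit $w$, the variables
$$\bar y_\nu\big(\sigma''(\langle a_\nu,x\rangle)-\sigma''(\langle a_\nu,x'\rangle)\big)\langle a_\nu,w\rangle^2$$
satisfy the moment condition with $v=C|x-x'|^2$ and $b=L^C$. To see this, bound two factors using $|\sigma'''(u)|\le C(1+|u|)^p$, bound the other $k-2$ by $L^C\langle a_\nu,w\rangle^2$, and apply Cauchy–Schwarz.

Take $2^{-k}$-nets of the ball, a $1/4$-net for $w$, and $u=C(k+1)N$. For all pairs of points at distance $O(2^{-k})$ in the nets of levels $k$ and $k+1$, the increment of $\nabla^2\hat H$ has norm at most $C2^{-k}\sqrt{k+1}+L^C(k+1)/\beta$. Sum over $k\le C\log N$, and use the polynomial Lipschitz bound at smaller scales. This gives the modulus of continuity.

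The same inequality gives $\|\nabla^2\hat H(0)\|+|\hat H(0)|\le C$, and $\nabla\hat H(0)=0$ because $\sigma$ is even. The remaining bounds follow by integration and the chain rule.

(b) Hermite's equation reads $uh'=h''+ph$. So $u\sigma'-\sigma''-p\sigma$ is bounded by $L^C$ and vanishes on $[-L,L]$, and its mean and variance are negligible. Bernstein's inequality with $u=CN\log N$, on a net of polynomial mesh, bounds its contribution to (3.2) by $L^C/\beta$.

(c) Truncate $\langle a_\nu,e\rangle$ at $L$. The summands are then subexponential with norm $L^C$, and a net argument of the same kind bounds the deviation by $L^C/\beta$. Their mean is
$$\mathbb E[y^2\langle a,e\rangle^2]\ \mathbb E[h''(\langle a,z\rangle)h''(\langle a,z'\rangle)]=\kappa_es^2\langle z,z'\rangle^{p-2}.$$
Here we used $\mathbb E[g^2h(g)^2]=2p+1$ for a standard Gaussian $g$. ∎

*Proof of Lemma 3.2.* We may assume that the procedure makes $n=\lfloor N^{1/3}\rfloor$ rounds, with orthonormal queries $e_1,\dots,e_n$ and orthonormal queries $f_1,\dots,f_n$. Write
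$$(H+\theta\vartheta_{v_i})(x)=\frac1{\sqrt{MN}}\sum_\nu\phi_\nu((Ax)_\nu),\qquad\phi_\nu=\bar y_\nu\big[\sigma+\theta(\langle a_\nu,v_i\rangle^2-1)\sigma''\big].$$
The functions $\phi_\nu$ and their first two derivatives are bounded by $L^C$.

*Conditioning.* Given the past, the component of $Ae_k$ orthogonal to $f_1,\dots,f_{k-1}$ is a standard Gaussian on that subspace. The same holds for the component of $QA^\top f_k$ orthogonal to $e_1,\dots,e_k$. Complete these with independent Gaussians, to obtain standard Gaussian vectors $P_k\in\mathbb R^M$ and $P'_k\in V^\perp$, each independent of everything before it. Then
$$Ae_k=P_k+\sum_{l<k}f_l\big(\langle P'_l,e_k\rangle-\langle f_l,P_k\rangle\big).$$
The variables $\langle f_l,P_k\rangle$ for $l<k$, and $\langle P_l',e_k\rangle$ for $k\le l$, are standard Gaussians. W.h.p. all of them are at most $\log N$ in absolute value, and the matrix $[P'_1,\dots,P'_n]$ has norm $(1+o(1))\sqrt N$.

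Let $x=\sum_kc_ke_k$ be a unit vector. It suffices to treat $c$ in a deterministic net of polynomial mesh, whose logarithmic cardinality is $O(n\log N)$. Put
$$o_k=\sum_{l\le k}c_l^2,\qquad Pc=\sum_kc_kP_k,\qquad\mathsf x_l=N^{-1/2}\sum_{k>l}c_k\langle P_l',e_k\rangle .$$
The preceding bounds give
$$\Big|Ax-Pc-\sqrt N\sum_l\mathsf x_lf_l\Big|\le n\log N,\qquad\sum_{l\ge k}\mathsf x_l^2\le1-o_k+o(1).\tag{A.1}$$

*Expansion.* Let $\phi'$ be the vector $(\phi_\nu'((Pc)_\nu))_\nu$, and put $\mathsf y_l=\langle f_l,\phi'\rangle/\sqrt M$. Expand around $Pc$. The zeroth-order term is $\prec\sqrt{n/N}$, uniformly on the net, by Hoeffding's inequality. The second-order remainder is $\prec1/\beta$. Hence
$$(H+\theta\vartheta_{v_i})(x)=\sum_l\mathsf x_l\mathsf y_l+o(1).$$

The vectors $f_1,\dots,f_k$ are chosen before $P_{k+1},\dots,P_n$ are revealed. Let $\phi'_{(k)}$ be the average of $\phi'$ over these later vectors. Conditional Hoeffding bounds give $\langle f_l,\phi'-\phi'_{(k)}\rangle\prec\sqrt n$ for $l\le k$, uniformly on the net. Another application of Hoeffding's inequality, with the orthogonality of Hermite polynomials, gives $|\phi'_{(k)}|^2/M=\Xi(o_k)+o(1)$, where
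$$\Xi(o)=p\,o^{p-1}+C_i\theta^2o^{p-3}$$
for a constant $C_i\ge0$. By Bessel's inequality,
$$\sum_{l\le k}\mathsf y_l^2\le\Xi(o_k)+o(1).\tag{A.2}$$

*Optimization.* For $\varepsilon>0$, the function $\mathsf w=\sqrt{\Xi'+\varepsilon}$ is positive and nondecreasing. Set $o_0=0$ and $o_{n+1}=1$. Summation by parts in (A.1) and (A.2) gives
$$\sum_l\mathsf w(o_l)\mathsf x_l^2\le\sum_l\mathsf w(o_l)(o_{l+1}-o_l)+o(1),\qquad\sum_l\frac{\mathsf y_l^2}{\mathsf w(o_l)}\le\sum_l\frac{\Xi(o_l)-\Xi(o_{l-1})}{\mathsf w(o_l)}+o(1).$$
Both right-hand sides are at most $\int_0^1\mathsf w+o(1)$. By Cauchy–Schwarz, and letting $\varepsilon\to0$,
$$\sum_l\mathsf x_l\mathsf y_l\le\int_0^1\sqrt{\Xi'}+o(1).$$
The integral equals $2s/p$ at $\theta=0$. By dominated convergence, it equals $2s/p+o(|\theta|)$ as $\theta\to0$. ∎
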